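\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{\bf Remark}
\newenvironment{proof}{\noindent{\em Proof:\/}}{\hfill $\Box$\par}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\HH}{\mathcal{H}}
\allowdisplaybreaks

\begin{document}

\title{Convergence to a Point under Heavy-Tailed Noises Slows Distributed Convex Optimization under Gaussian Noises}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks how fast a distributed convex optimization method can be if its estimates must converge to a point under heavy-tailed gradient noises. The constraint set is compact and the gradients are bounded. A noise is admissible if, given the past, it is centered and its $\delta$-th moment is at most $\nu^\delta$, where $1<\delta<2$. Sun, Zhang, Chen and Yu gave a clipped method that converges to an optimal solution with probability 1 under all such noises. One might hope to keep this guarantee and to recover the usual rate $t^{-1/2}$ when the noise happens to be light-tailed. We prove that this is impossible, already in dimension one. Every algorithm, centralized or not, whose estimate converges in probability under all admissible noises has worst-case expected error at least $ct^{-(\delta-1)/\delta}$, for all large $t$, under i.i.d.\ Gaussian noise of any standard deviation $\sigma\in(0,\nu)$. The constant $c>0$ depends on the algorithm and the noise parameters. If one algorithm has this property for every $\delta$, then its expected error has no polynomial rate on some fixed smooth problem with Gaussian noise. If convergence is required only under i.i.d.\ admissible noises, the bound $ct^{-(\delta-1)/\delta}$ holds for some bounded i.i.d.\ noise. Finally, a distributed method that keeps a count of its clipping events converges with probability 1 under all admissible noises and matches the Gaussian lower bound up to a constant factor.
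\end{abstract}

\section{Introduction}

In distributed optimization, a group of agents minimizes a sum of private objectives by alternating local computation with messages to neighbors \cite{nedic}. When only noisy gradients are available, two guarantees are usually sought. The first is that the estimate of every agent converges with probability 1 to an optimal solution \cite{ram}. The second is a rate for the expected objective error. If the optimal solution is not unique, the second guarantee does not imply the first, because nearly optimal estimates can keep moving along the solution set. The first one is needed whenever the estimate is a decision that the network has to implement.

Gradient noises in learning problems can be heavy-tailed, and they are often modeled by a bound on a moment of order $\delta\in(1,2]$ \cite{zhang,sadiev}. Write
\[
q=\frac{\delta-1}{\delta}.
\]
Sun, Zhang, Chen and Yu \cite{sun} obtained both guarantees in this model by adding clipping to the method of \cite{ram}. For convex objectives on a bounded set, their states converge to an optimal solution, and the exponent of their rate can be any number in $(0,q/2)$. They also give step-sizes that ensure convergence for all $\delta$ at once, but these lie outside the range of their rate theorem.

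Rates alone are now well understood. The minimax rate for convex problems is $t^{-q}$ \cite{ny,vural}, and decentralized nonconvex problems are treated in \cite{wang,armacki}. Moreover, the tail index need not be known. Liu \cite{liu} showed that averaged AdaGrad on a bounded set has expected error $O(t^{-q})$ for all $\delta$ simultaneously, and hence $O(t^{-1/2})$ under Gaussian noise. Thus, as far as the expected error is concerned, being prepared for heavy tails costs nothing when the tails turn out to be light.

We show that this is no longer true once the estimates are required to converge. The contributions are as follows.

1) We prove lower bounds for arbitrary algorithms. If the estimate converges in probability under every noise of the model of \cite{sun}, then the worst-case expected error is at least of order $t^{-q}$ under Gaussian noise of standard deviation $\sigma\in(0,\nu)$ (Theorem \ref{th1}). If this convergence holds for every $\delta$, no polynomial rate is possible, even on one fixed smooth problem (Theorem \ref{th2}). If it holds only for i.i.d.\ noises, the bound $t^{-q}$ holds under some bounded i.i.d.\ noise (Theorem \ref{th3}).

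2) For $1<\delta<2$ and a compact constraint set, we design a distributed method that converges to an optimal solution with probability 1 (Theorem \ref{th4}). Its expected error is $O(t^{-q}\ln^2t)$, which doubles the exponent of \cite{sun}. The error is $O(t^{-q})$ when the noise has a bounded moment of some order larger than $\delta$ (Theorem \ref{th5}). Hence Theorem \ref{th1} is tight up to a constant. If the estimates only have to approach the solution set, the loss disappears (Proposition \ref{pr1}).

3) The lower bounds of \cite{ny,vural} measure the error on heavy-tailed instances and give nothing beyond $t^{-1/2}$ for Gaussian noise. The step-size restriction for almost sure convergence in \cite{nguyen} concerns the unclipped stochastic approximation recursion, and the time-uniform lower bounds of \cite{peng} concern particular classes of update rules. Our bounds place no restriction on the update rule, and the error is measured on light-tailed instances.

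The closest earlier results that we know are in statistics, where consistent model selection is incompatible with minimax-rate estimation \cite{yang,leeb}. There, both requirements refer to the same noise. Here they refer to different noises, and the loss is a power of $t$. Several of our tools are classical. Hiding a shift of the mean behind rare outliers goes back to Bahadur and Savage \cite{bahadur}, and the link between consistency and Baire's theory to Le Cam and Schwartz \cite{lecam}. Assembling one slow instance from infinitely many scales follows the pattern of \cite{devroye}. Selecting a solution by vanishing Tikhonov regularization is also standard; see, e.g., \cite{koshal}.

\textbf{Notations}: $\Vert\cdot\Vert$ is the Euclidean norm, and $\Vert\cdot\Vert_\infty$ is the supremum norm of a function on $[-1,1]$. The projection onto $\Omega$ is $\Pi_\Omega[\cdot]$. The entries of a matrix $A$ are $[A]_{i,j}$. We write $\PP$ and $\E$ for probability and expectation, and $1\{\cdot\}$ for an indicator.

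\section{Problem Formulation}

A network of $N$ agents has to solve
\begin{equation}
\min_{\theta\in\Omega} f(\theta)=\sum_{i=1}^N f_i(\theta), \label{prob}
\end{equation}
where $\Omega\subset\mathbb{R}^n$ and only agent $i$ has access to $f_i$. Denote the optimal value by $f^*$ and the solution set by $\Omega^*$.

\begin{assumption}\label{as1}
The communication graph is strongly connected. The weight matrix $A$ is doubly stochastic, and $[A]_{i,j}>0$ exactly when $j=i$ or agent $i$ receives messages from agent $j$.
\end{assumption}

\begin{assumption}\label{as2}
$\Omega$ is compact and convex, contains $0$, and has diameter at most $D$. Each $f_i$ is convex and continuously differentiable, with $\Vert\nabla f_i\Vert\le C_0$ on $\Omega$.
\end{assumption}

In round $k=0,1,\dots$, agent $i$ holds an estimate $z_{i,k}\in\Omega$, queries a point $v_{i,k}\in\Omega$, and receives the answer
\[
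g_{i,k}=\nabla f_i(v_{i,k})+\xi_{i,k}.
\]
An \emph{algorithm} is any rule that determines $z_{i,k}$ and $v_{i,k}$ as measurable functions of a random seed $U$ and of the answers of all agents before round $k$. Let $\F_k$ be the $\sigma$-algebra generated by $U$ and the noises before round $k$.

\begin{assumption}\label{as3}
For all $i$ and $k$, with probability 1, $\E[\xi_{i,k}|\F_k]=0$ and $\E[\Vert\xi_{i,k}\Vert^\delta|\F_k]\le\nu^\delta$. Here $\delta\in(1,2]$ and $\nu>0$.
\end{assumption}

We call such a noise \emph{$(\delta,\nu)$-admissible}. An i.i.d.\ noise is always taken to be independent of $U$.

\begin{remark}
Up to a translation of $\Omega$, these are the assumptions of \cite[Theorems 2 and 3(b)]{sun}. Our notion of algorithm allows a central server, unlimited memory and knowledge of all constants. The algorithms that we construct communicate only with neighbors.
\end{remark}

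The lower bounds use the following \emph{test problems}. Let $\Omega=[-1,1]$, and let $\HH$ be the set of convex differentiable functions on $\Omega$ whose derivative is $1$-Lipschitz and bounded by $1$ in absolute value. Agent 1 has an objective $f\in\HH$. All other agents have zero objectives and zero noises. We write $v_k,g_k,\xi_k$ for the query, answer and noise of agent 1. We write $z_k$ for the estimate of any one fixed agent, or for the network average of the estimates. As in \cite{sun}, the error is
\[
e_t=\min_{\lfloor t/2\rfloor\le k\le t}\E[f(z_k)]-f^*.
\]

\section{Main Results}

We begin with the lower bounds. We then describe a distributed algorithm, prove that it converges, and show that its rate matches the first lower bound.

\subsection{Lower Bounds}

In this subsection, the limit of $z_k$ may be random and need not be optimal. Convergence in probability is enough.

\begin{theorem}\label{th1}
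Let $\delta\in(1,2]$ and $0<\sigma<\nu$. Suppose that, on the test problem $f=0$, the estimate $z_k$ of an algorithm converges in probability under every $(\delta,\nu)$-admissible noise. Then there are $c>0$ and $t_0$ such that, for every $t\ge t_0$, some linear $f\in\HH$ with i.i.d.\ $\mathcal{N}(0,\sigma^2)$ noise gives
\[
e_t\ge c\,t^{-q}.
\]
\end{theorem}

\begin{proof}
See Appendix \ref{ap1}.
\end{proof}

The objective in Theorem \ref{th1} varies with $t$, as is usual for a minimax bound. The next result gives a single objective.

\begin{theorem}\label{th2}
Let $0<\sigma<\nu$, and fix an algorithm.

(a) Let $\delta\in(1,2]$. Suppose that $z_k$ converges in probability on every test problem under every $(\delta,\nu)$-admissible noise. Then, for every positive sequence $\omega_t\to0$, there is an $f\in\HH$ with a unique minimizer such that, under i.i.d.\ $\mathcal{N}(0,\sigma^2)$ noise,
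\[
\limsup_{t\to\infty}\frac{e_t}{\omega_t\,t^{-q}}=\infty .
\]

(b) Suppose that the hypothesis of (a) holds for every $\delta\in(1,2]$. Then there is an $f\in\HH$ with a unique minimizer such that, under i.i.d.\ $\mathcal{N}(0,\sigma^2)$ noise,
\[
\limsup_{t\to\infty}t^{a}e_t=\infty\quad\text{for every }a>0 .
\]
\end{theorem}

\begin{proof}
See Appendix \ref{ap2}.
\end{proof}

\begin{remark}
By \cite[Theorem 2 and Proposition 3]{sun}, the step-size $(1+k)^{-1}$ and the threshold $(1+k)^{b}$, $0<b<1/2$, give convergence for every $\delta$. Theorem \ref{th2}(b) shows that no method with this property has a polynomial rate in expectation on all convex problems, however its steps, thresholds and outputs are chosen.
\end{remark}

Assumption \ref{as3} lets the law of the noise change with time. The obstruction does not depend on this freedom.

\begin{theorem}\label{th3}
Let $\delta\in(1,2]$ and $\nu>0$. Suppose that, on the test problem $f=0$, the estimate $z_k$ converges in probability under every i.i.d.\ $(\delta,\nu)$-admissible noise. Then there are a bounded i.i.d.\ $(\delta,\nu)$-admissible noise and constants $c>0$ and $t_0$ such that, for every $t\ge t_0$, some linear $f\in\HH$ with this noise gives
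\[
\PP\big(f(z_k)-f^*\ge c\,t^{-q}\big)\ge\tfrac15\quad\text{for all }\lfloor t/2\rfloor\le k\le t .
\]
The noise depends on the algorithm but not on $t$.
\end{theorem}

\begin{proof}
See Appendix \ref{ap3}.
\end{proof}

\subsection{Algorithm Design}

The building block is the recursion of \cite{sun} with a Tikhonov term. A \emph{run} with parameters $(T,\alpha,\tau,\lambda)$ takes $T$ rounds, which we number $k=1,\dots,T$. Starting from $x_{i,1}=0$, agent $i$ computes
\begin{equation}
v_{i,k}=\sum_{j=1}^N[A]_{i,j}x_{j,k},\qquad
x_{i,k+1}=\Pi_\Omega\big[v_{i,k}-\alpha(\hat g_{i,k}+\lambda v_{i,k})\big], \label{run}
\end{equation}
where $\hat g_{i,k}$ is the projection of $g_{i,k}$ onto the ball of radius $\tau$ centered at $0$. The \emph{result} of agent $i$ is $u_i=\frac1T\sum_{k=1}^Tx_{i,k}$. We say that round $k$ is \emph{clipped} if $\max_i\Vert g_{i,k}\Vert>\tau$.

Fix $\delta\in(1,2)$ and $\kappa\in(0,1]$. The algorithm proceeds in epochs $m=m_0,m_0+1,\dots$. Epoch $m$ consists of two runs of length $T_m=2^m$. Each run uses the step-size $\alpha=(T_m\tau^{2-\delta})^{-1/2}$, where $\tau$ is its own threshold.

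\emph{Step 1.} Perform a \emph{fast run} with
\begin{equation}
\tau_m=2^{m/\delta-\sqrt m},\qquad \lambda_m=\min\{1,\kappa(1+n_m)T_m^{-q}\}. \label{fast}
\end{equation}
Set $a_m=1$ if some round of this run is clipped, and $a_m=0$ otherwise. The counter in \eqref{fast} is $n_m=\sum_{m_0\le l<m}a_l$.

\emph{Step 2.} Perform a \emph{safe run} with
\begin{equation}
\tau'_m=2^{m/\delta},\qquad \lambda'_m=\min\{1,m^2T_m^{-q}\}. \label{safe}
\end{equation}
Meanwhile, each agent keeps one bit, initially indicating whether it clipped its own answer in the fast run. In every round it replaces this bit by the maximum of its own bit and the bits it receives.

\emph{Step 3.} Each agent takes as its estimate the result of the fast run if $a_m=0$, and the result of the safe run if $a_m=1$. It keeps this estimate until the next epoch ends. The initial estimate is $0$.

We choose $m_0\ge1$ such that $2^{m_0}\ge N$ and $\tau_m\ge\max\{1,2C_0\}$ for all $m\ge m_0$. By strong connectivity, every agent knows $a_m$ after Step 2. The algorithm is therefore distributed, and it does not use $\nu$.

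\begin{remark}
A skewed noise can imitate a small slope for a whole epoch without producing an outlier. Each such attempt carries some risk of a clipped round, so many successful attempts come with many detected ones. The counter uses the detected attempts to strengthen the regularization against the undetected ones. Under light tails, its expectation stays bounded.
\end{remark}

\subsection{Convergence Analysis}

Let $\theta^\dagger$ be the point of least norm in $\Omega^*$.

\begin{theorem}\label{th4}
Suppose that Assumptions \ref{as1}--\ref{as3} hold with $\delta\in(1,2)$. Under the algorithm \eqref{run}--\eqref{safe}, $z_{i,k}\to\theta^\dagger$ with probability 1 for every agent $i$.
\end{theorem}

\begin{proof}
See Appendix \ref{ap4}.
\end{proof}

\subsection{Convergence Rate}

\begin{theorem}\label{th5}
In the setting of Theorem \ref{th4}, the following hold for every agent $i$ as $t\to\infty$.

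(a) $\E[f(z_{i,t})]-f^*=O(t^{-q}\ln^2t)$.

(b) If also $\E[\Vert\xi_{j,k}\Vert^{\delta_1}|\F_k]\le\nu_1^{\delta_1}$ for all $j,k$, with some $\delta_1>\delta$ and $\nu_1>0$, then
\[
\E[f(z_{i,t})]-f^*\le(C\kappa+o(1))\,t^{-q},
\]
where $C$ does not depend on $\kappa$.

Both bounds are uniform over the dimensions, objectives and noises that satisfy the hypotheses with the given network and constants.
\end{theorem}

\begin{proof}
See Appendix \ref{ap5}.
\end{proof}

\begin{remark}
Let $1<\delta<2$ and $0<\sigma<\nu$, and consider the algorithms that converge to an optimal solution with probability 1 under all $(\delta,\nu)$-admissible noises. By Theorems \ref{th1}, \ref{th4} and \ref{th5}(b), one of them has worst-case error $O(r_t)$ on the test problems with $\mathcal{N}(0,\sigma^2)$ noise if and only if $\liminf_t t^qr_t>0$. Since $\kappa$ is arbitrary, the constant $c$ in Theorem \ref{th1} has to depend on the algorithm. We do not claim that the logarithm in Theorem \ref{th5}(a) is optimal. Note also that our estimates are time averages, whereas those of \cite{sun} are the states of the recursion. The lower bounds cover both.
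\end{remark}

The last result shows that the loss is caused by convergence to a point, and that Theorem \ref{th2}(b) is sharp.

\begin{proposition}\label{pr1}
Suppose that Assumptions \ref{as1} and \ref{as2} hold. Let epoch $m\ge m_0$ consist of one run with $T=2^m$, $\alpha=T^{-1/2}$, $\tau=T^{1/2}$ and $\lambda=\lambda_m$, whose result becomes the estimate. Here $2^{m_0/2}\ge\max\{1,2C_0\}$. The following hold for every $\delta\in(1,2]$, every $\nu>0$ and every $(\delta,\nu)$-admissible noise.

(a) If $\lambda_m=0$, then $\operatorname{dist}(z_{i,t},\Omega^*)\to0$ with probability 1, and $\E[f(z_{i,t})]-f^*=O(t^{-(\delta-1)/2})$. In particular, the rate is $O(t^{-1/2})$ under bounded variance.

(b) Let $r_t\in(0,1]$ decrease to $0$, with $t^ar_t\to\infty$ for all $a>0$. If $\lambda_m=r_{2^{m+2}}$, then $z_{i,t}\to\theta^\dagger$ with probability 1, and $\E[f(z_{i,t})]-f^*=O(r_t)$.
\end{proposition}

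\begin{proof}
See Appendix \ref{ap6}.
\end{proof}

\section{Example}

We illustrate the mechanism by a calculation with $\delta=3/2$, the value used in the first experiment of \cite{sun}. Then $q=1/3$.

Consider the objectives $f(\theta)=\varepsilon\theta$ on $[-1,1]$, and let $\bar g_k$ be the mean of the first $k$ answers. Set $z_k=-\operatorname{sign}(\bar g_k)$ if $|\bar g_k|>k^{-0.4}$, and $z_k=0$ otherwise. Under $\mathcal{N}(0,\sigma^2)$ noise, $z_k$ converges to a minimizer with probability 1, by the law of the iterated logarithm. Its expected error is at most $4k^{-0.4}$ if $|\varepsilon|\le2k^{-0.4}$. Otherwise it is at most $2|\varepsilon|\,\PP(|\bar g_k-\varepsilon|\ge|\varepsilon|/2)\le4\sigma k^{-1/2}$. This beats $k^{-1/3}$, so by Theorem \ref{th1} the rule must fail to converge under some heavy-tailed noise.

To exhibit one, take $f=0$ and
\[
\xi_k=\sigma w_k+\mu_k(1-I_k/p_k),\qquad \mu_k=\pm(k+2)^{-0.35},\qquad p_k=|\mu_k|^3 .
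\]
Here the sign of $\mu_k$ changes at $k=2!,3!,\dots$, and the variables $w_k\sim\mathcal{N}(0,1)$ and $I_k\sim\text{Bernoulli}(p_k)$ are independent. This noise is $(3/2,\sigma+2)$-admissible. Since $\sum_kp_k<\infty$, only finitely many $I_k$ equal $1$ with probability 1. Along $k=j!$ we then have $\bar g_k\sim\pm k^{-0.35}/0.65$ with alternating signs. Hence $z_k$ visits both $-1$ and $1$ infinitely often. Appendix \ref{ap1} replaces this explicit choice of $\mu_k$ by a category argument that applies to every algorithm.

\section{Conclusions}

For convex problems on a compact set, the best expected rate under Gaussian noise depends on what is promised under heavy-tailed noises. The rate $t^{-1/2}$ is compatible with convergence to the solution set for every $\delta$. Convergence to a point for one given $\delta<2$ makes the best rate exactly of order $t^{-(\delta-1)/\delta}$. Convergence to a point for every $\delta$ permits all subpolynomial rates and no polynomial one. The noises that force these losses are skewed, so our lower bounds do not apply to algorithms that are required to converge only under symmetric noises.

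\appendix

\subsection{Proof of Theorem \ref{th1}}\label{ap1}

We prove a more general statement, which is also used for Theorem \ref{th2}.

\begin{lemma}\label{le1}
Let $\delta\in(1,2]$, $0<\sigma<\nu$ and $h\in\HH$. Suppose that $z_k$ converges in probability on the test problem $h$ under every $(\delta,\nu)$-admissible noise. Then, for any $\theta_0\in\mathbb{R}$ and $\eta>0$, there are an integer $s\ge1$, numbers $\rho,\pi>0$ and a sign $\varsigma\in\{-1,1\}$ with the following property. If $t\ge s$, $f\in\HH$ and $\Vert f'-h'\Vert_\infty\le\rho t^{-q}$, then on the test problem $f$ with i.i.d.\ $\mathcal{N}(0,\sigma^2)$ noise,
\[
\PP\big(\varsigma(z_k-\theta_0)\ge-\eta\big)\ge\pi\quad\text{for all }s\le k\le t .
\]
\end{lemma}

\begin{proof}
For a sequence $\mu=(\mu_k)_{k\ge0}$ of continuous functions on $[-1,1]$, let $P_\mu$ be the law of $(U,g_0,g_1,\dots)$ when the algorithm receives the answers
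\[
g_k=h'(v_k)+\mu_k(v_k)+\sigma w_k,
\]
where the $w_k$ are i.i.d.\ standard Gaussian variables.

\emph{Change of measure.} Fix two sequences $\mu,\tilde\mu$ and a time $k$, and put $S=\sigma^{-2}\sum_{l<k}\Vert\mu_l-\tilde\mu_l\Vert_\infty^2$. On $(U,g_0,\dots,g_{k-1})$, the density of $P_\mu$ with respect to $P_{\tilde\mu}$ is
\[
\Lambda=\prod_{l<k}\exp\big(d_l\tilde w_l-d_l^2/2\big),
\]
where $d_l=(\mu_l(v_l)-\tilde\mu_l(v_l))/\sigma$ and $\tilde w_l=(g_l-h'(v_l)-\tilde\mu_l(v_l))/\sigma$. Under $P_{\tilde\mu}$, the $l$-th factor has conditional mean $1$ and conditional second moment $e^{d_l^2}$. Thus $\Lambda$ has mean $1$ and second moment at most $e^S$. By the Cauchy--Schwarz inequality, every event $E$ determined by $(U,g_0,\dots,g_{k-1})$ satisfies
\begin{equation}
P_\mu(E)^2\le e^SP_{\tilde\mu}(E),\qquad |P_\mu(E)-P_{\tilde\mu}(E)|\le(e^S-1)^{1/2}. \label{com}
\end{equation}

\emph{Hiding a bias.} Let $\nu_0=(\nu-\sigma)/2$. Consider the Banach space of sequences $\mu$ with finite norm
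\[
\Vert\mu\Vert_*=\Big(\sum_{k\ge0}\Vert\mu_k\Vert_\infty^{1/q}\Big)^q ,
\]
and let $\mathcal{X}$ be its open ball of radius $\nu_0$ centered at $0$. We claim that $z_k$ converges in $P_\mu$-probability for each $\mu\in\mathcal{X}$.

Put $p_k=(\Vert\mu_k\Vert_\infty/\nu_0)^{1/q}$, so that $\sum_kp_k<1$. Let $I_k\sim\text{Bernoulli}(p_k)$ be independent of each other and of $(U,w_0,w_1,\dots)$. Run the algorithm on $h$ with the noise
\[
\xi_k=\sigma w_k+\mu_k(v_k)(1-I_k/p_k),
\]
where the second term is $0$ if $p_k=0$. The query $v_k$ is $\F_k$-measurable and $(w_k,I_k)$ is independent of $\F_k$, so $\E[\xi_k|\F_k]=0$. For $p_k>0$, Minkowski's inequality and $1/\delta-1=-q$ give
\[
\E[|\xi_k|^\delta|\F_k]^{1/\delta}\le\sigma+\Vert\mu_k\Vert_\infty+\Vert\mu_k\Vert_\infty p_k^{-q}\le\sigma+2\nu_0=\nu .
\]
For $p_k=0$ the left side is at most $\sigma$. Hence the noise is admissible, and $z_k$ is Cauchy in probability. This remains true after conditioning on the event that all $I_k$ vanish, which has probability at least $1-\sum_kp_k>0$. Given that event, $(U,g_0,g_1,\dots)$ has law $P_\mu$. The claim follows.

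\emph{Category argument.} For $j\ge1$, let
\[
\mathcal{X}_j=\big\{\mu\in\mathcal{X}:\ P_\mu(|z_k-z_j|>\eta)\le\tfrac14\ \text{for all }k\ge j\big\}.
\]
These sets cover $\mathcal{X}$ by the claim. They are closed in $\mathcal{X}$ by the second inequality in \eqref{com}. By Baire's theorem, some $\mathcal{X}_j$ has nonempty interior. Finitely supported sequences are dense, so $\mathcal{X}_j$ contains a closed ball of some radius $\rho>0$ around a finitely supported $\mu^\circ$. Choose $s\ge j$ such that $\mu^\circ_l=0$ for $l\ge s$, and choose $\varsigma$ such that
\[
P_{\mu^\circ}\big(\varsigma(z_j-\theta_0)\ge0\big)\ge\tfrac12 .
\]

\emph{The Gaussian problem.} Let $t$ and $f$ be as in the statement. Define $\mu_l=\mu^\circ_l$ for $l<s$, $\mu_l=f'-h'$ for $s\le l<t$, and $\mu_l=0$ for $l\ge t$. Then $\Vert\mu-\mu^\circ\Vert_*\le t^q\Vert f'-h'\Vert_\infty\le\rho$, so $\mu\in\mathcal{X}_j$. Since $j\le s$, the law of $z_j$ is the same under $P_\mu$ and $P_{\mu^\circ}$. Therefore, for all $k\ge s$,
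\[
P_\mu\big(\varsigma(z_k-\theta_0)\ge-\eta\big)\ge\tfrac12-\tfrac14=\tfrac14 .
\]
The test problem $f$ with Gaussian noise has law $P_{\tilde\mu}$, where $\tilde\mu_l=f'-h'$ for all $l$. Among the indices $l<t$, the sequences $\mu$ and $\tilde\mu$ differ only for $l<s$. Thus, for $k\le t$, we have $S\le S_0:=s(\nu_0+\rho)^2/\sigma^2$, and $S_0$ depends on neither $t$ nor $f$. The first inequality in \eqref{com} proves the lemma with $\pi=e^{-S_0}/16$.
\end{proof}

To prove Theorem \ref{th1}, apply Lemma \ref{le1} with $h=0$, $\theta_0=0$ and $\eta=1/2$. Let $t\ge2s$ be so large that $\rho t^{-q}\le1$, and take $f(\theta)=\varsigma\rho t^{-q}\theta$. If $\varsigma z_k\ge-1/2$, then
\[
f(z_k)-f^*=\rho t^{-q}(\varsigma z_k+1)\ge\rho t^{-q}/2 .
\]
Hence $e_t\ge\pi\rho t^{-q}/2$.

\subsection{Proof of Theorem \ref{th2}}\label{ap2}

We treat both parts together. For (a), put $q_j=q$ and $b_j(t)=j\omega_tt^{-q}$. For (b), put $q_j=1/(2j)$ and $b_j(t)=t^{-1/j}$. In both cases, for each fixed $j\ge1$, we have $b_j(t)=o(t^{-q_j})$, and Lemma \ref{le1} applies to every $h\in\HH$ with the tail index $1/(1-q_j)$.

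Start with $J_1=[-1,1]$, $h_1=0$, $\varepsilon_0=1$ and $t_0=0$. At stage $j\ge1$, write $J_j=[\theta_j-3\eta_j,\theta_j+3\eta_j]$. Apply Lemma \ref{le1} to $(h_j,\theta_j,\eta_j)$ with the exponent $q_j$, obtaining $s_j,\rho_j,\pi_j,\varsigma_j$. Define
\[
J_{j+1}=\{\theta\in J_j:\ \varsigma_j(\theta-\theta_j)\le-2\eta_j\},\qquad \psi_j(\theta)=\tfrac14\operatorname{dist}(\theta,J_{j+1})^2 .
\]
Then $J_{j+1}$ is an interval of length $\eta_j>0$, and $\psi_j\in\HH$. Choose $t_j>\max\{t_{j-1},2s_j\}$ so large that $\varepsilon_j:=\rho_jt_j^{-q_j}/2$ satisfies
\[
\varepsilon_j\le\varepsilon_{j-1}/2,\qquad \pi_j\varepsilon_j\eta_j^2/4\ge b_j(t_j).
\]
Set $h_{j+1}=h_j+\varepsilon_j\psi_j$. Since $\varepsilon_l\le2^{-l}$, we have $h_{j+1}\in\HH$.

Let $f=\sum_{j\ge1}\varepsilon_j\psi_j$. This series and the series of derivatives converge uniformly, so $f\in\HH$. The function $f$ is nonnegative and vanishes exactly on $\bigcap_jJ_j$, which is a single point. Moreover,
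\[
\Vert f'-h_j'\Vert_\infty\le\sum_{l\ge j}\varepsilon_l\le2\varepsilon_j=\rho_jt_j^{-q_j}.
\]
Thus the conclusion of Lemma \ref{le1} from stage $j$ applies to $f$ with $t=t_j$. If $\varsigma_j(z_k-\theta_j)\ge-\eta_j$, then $\operatorname{dist}(z_k,J_{j+1})\ge\eta_j$, and so $f(z_k)-f^*\ge\varepsilon_j\eta_j^2/4$. It follows that $e_{t_j}\ge b_j(t_j)$ for every $j$. Since $t_j\to\infty$, both assertions follow.

\subsection{Proof of Theorem \ref{th3}}\label{ap3}

Let $\mathcal{P}$ be the set of probability densities $p$ on $\mathbb{R}$ with mean zero and $\int|x|^\delta p\le\nu^\delta$. It is closed in the weighted $L^1$ space with norm $\Vert p\Vert_w=\int(1+|x|^\delta)|p|$, so it is a complete metric space. In this weighted space, $\Vert p(\cdot-y)-p\Vert_w\to0$ as $y\to0$, and translations by $|y|\le1$ have operator norm at most $3$.

The compactly supported members of $\mathcal{P}$ with $\int|x|^\delta p<\nu^\delta$ are dense in $\mathcal{P}$. Indeed, mixing in a small amount of the uniform density on $[-\nu/2,\nu/2]$ makes the moment inequality strict. Restricting to a large interval, normalizing, and translating to restore mean zero then changes the density arbitrarily little in $\Vert\cdot\Vert_w$.

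For any density $p$, let $P_p$ be the law obtained when the answers are i.i.d.\ with density $p$. If $E$ is determined by $U$ and the first $k$ answers, then
\begin{equation}
|P_p(E)-P_{\tilde p}(E)|\le\frac k2\int|p-\tilde p| . \label{tv}
\end{equation}
The sets
\[
\mathcal{P}_s=\big\{p\in\mathcal{P}:\ P_p(|z_k-z_s|>\tfrac12)\le\tfrac18\ \text{for all }k\ge s\big\},\qquad s\ge1,
\]
are closed by \eqref{tv}, and they cover $\mathcal{P}$ by hypothesis. By Baire's theorem and the density statement, there are $s$, $\rho>0$ and $p^\circ\in\mathcal{P}$, supported in some $[-R,R]$, such that
\[
\int|x|^\delta p^\circ+\rho\le\nu^\delta,\qquad \{p\in\mathcal{P}:\Vert p-p^\circ\Vert_w\le\rho\}\subset\mathcal{P}_s .
\]
The noise in the theorem has density $p^\circ$. Choose $\varsigma\in\{-1,1\}$ with $P_{p^\circ}(\varsigma z_s\ge0)\ge1/2$.

Given $t$, put $\beta=1/(8t)$, $\varepsilon=\varsigma(\rho/2)^{1/\delta}\beta^q$ and $M=\varepsilon(1-\beta)/\beta$. The density
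\[
p_t=(1-\beta)\,p^\circ(\cdot-\varepsilon)+\beta\,p^\circ(\cdot+M)
\]
has mean zero, and
\[
\Vert p_t-p^\circ\Vert_w\le\Vert p^\circ(\cdot-\varepsilon)-p^\circ\Vert_w+\beta\Vert p^\circ\Vert_w+\beta\big(1+(|M|+R)^\delta\big).
\]
Since $q\delta=\delta-1$, we have $\beta|M|^\delta=(1-\beta)^\delta\rho/2$. So the right side tends to $\rho/2$ as $t\to\infty$. Hence $p_t\in\mathcal{P}$, and indeed $p_t\in\mathcal{P}_s$, for all large $t$.

Now take $f(\theta)=\varepsilon\theta$ with noise density $p^\circ$. The answers are i.i.d.\ with density $p^\circ(\cdot-\varepsilon)$, whose $L^1$ distance from $p_t$ is at most $2\beta$. By \eqref{tv}, for large $t$ and $s\le k\le t$,
\[
\PP(|z_k-z_s|>\tfrac12)\le\tfrac18+t\beta=\tfrac14 .
\]
Since $s$ is fixed and $\varepsilon\to0$, comparison with $p^\circ$ in \eqref{tv} also gives $\PP(\varsigma z_s\ge0)\ge9/20$ for large $t$. Therefore $\PP(\varsigma z_k\ge-1/2)\ge1/5$. On this event, $f(z_k)-f^*\ge|\varepsilon|/2$. This proves the theorem with $c=(\rho/2)^{1/\delta}8^{-q}/2$ and a sufficiently large $t_0\ge2s$.

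\subsection{Proof of Theorem \ref{th4}}\label{ap4}

We first analyze one run. The clipping estimates are of the usual kind \cite{zhang,sadiev}, but we keep the bias in terms of the conditional probability of clipping.

\begin{lemma}\label{le2}
Suppose that Assumptions \ref{as1}--\ref{as3} hold. Consider a run with deterministic $T$, $\alpha>0$ and $\tau\ge\max\{1,2C_0\}$. Index the filtration by the rounds of the run, and let $\lambda\in[0,1]$ be $\F_1$-measurable. Put
\[
p_k=\PP(\text{round $k$ is clipped}\,|\F_k),\qquad H=\sum_{k=1}^Tp_k .
\]
Then $H\le NT(2\nu/\tau)^\delta$. Moreover, there is a random variable $X\ge0$ such that, for every agent $j$,
\begin{equation}
\frac{f(u_j)-f^*}{N}+\frac\lambda2\big(\Vert u_j\Vert^2-\Vert\theta^\dagger\Vert^2\big)\le Y:=X+D\nu\Big(\frac HT\Big)^q, \label{one}
\end{equation}
and
\begin{equation}
\E[X|\F_1]\le K\Big(\frac1{\alpha T}+\alpha\tau^{2-\delta}\Big), \label{EX}
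\end{equation}
where $K$ depends only on $N,A,D,C_0,\nu,\delta$.
\end{lemma}

\begin{proof}
If $\Vert g_{i,k}\Vert>\tau$, then $\Vert\xi_{i,k}\Vert>\tau/2$. Markov's inequality and a union bound give $p_k\le N(2\nu/\tau)^\delta$, which proves the bound on $H$.

Let $b_{i,k}=\hat g_{i,k}-\nabla f_i(v_{i,k})$. Clipping is the projection onto a ball that contains $\nabla f_i(v_{i,k})$, so $\Vert b_{i,k}\Vert\le\min\{\Vert\xi_{i,k}\Vert,2\tau\}$. Also,
\[
\Vert\hat g_{i,k}-g_{i,k}\Vert\le\Vert\xi_{i,k}\Vert\,1\{\text{round $k$ is clipped}\}.
\]
Assumption \ref{as3} and H\"older's inequality therefore give
\begin{equation}
\E[\Vert b_{i,k}\Vert^2|\F_k]\le2\nu^\delta\tau^{2-\delta},\qquad \big\Vert\E[b_{i,k}|\F_k]\big\Vert\le\nu p_k^q . \label{clip}
\end{equation}

Let $\varphi_i=f_i+\frac\lambda2\Vert\cdot\Vert^2$ and $\varphi=\frac1N\sum_i\varphi_i$. These functions are convex, and their gradients are bounded on $\Omega$ by $G=C_0+D$. The left side of \eqref{one} equals $\varphi(u_j)-\varphi(\theta^\dagger)$. Since $\Pi_\Omega$ is nonexpansive,
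\begin{align}
\Vert x_{i,k+1}-\theta^\dagger\Vert^2\le{}&\Vert v_{i,k}-\theta^\dagger\Vert^2-2\alpha\big(\varphi_i(v_{i,k})-\varphi_i(\theta^\dagger)\big)\notag\\
&-2\alpha b_{i,k}^\top(v_{i,k}-\theta^\dagger)+2\alpha^2\big(G^2+\Vert b_{i,k}\Vert^2\big). \label{step}
\end{align}
Define
\begin{gather*}
y_k=\frac1N\sum_ix_{i,k},\qquad \Delta_k^2=\frac1N\sum_i\Vert x_{i,k}-y_k\Vert^2,\qquad R_k=\frac1N\sum_i\Vert x_{i,k}-\theta^\dagger\Vert^2,\\
W_k=\frac1N\sum_i\Vert b_{i,k}\Vert^2,\qquad Z_k=\frac1N\sum_ib_{i,k}^\top(v_{i,k}-\theta^\dagger).
\end{gather*}

The matrix $A^\top A$ is symmetric, stochastic and positive semidefinite. It is irreducible because $[A^\top A]_{i,j}\ge[A]_{i,i}[A]_{i,j}$. Hence its eigenvalue $1$ is simple, and its other eigenvalues lie in $[0,1-\gamma]$ for some $\gamma\in(0,1]$. Thus the points $v_{i,k}$ have mean $y_k$ and satisfy $\frac1N\sum_i\Vert v_{i,k}-y_k\Vert^2\le(1-\gamma)\Delta_k^2$. This gives
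\[
\frac1N\sum_i\Vert v_{i,k}-\theta^\dagger\Vert^2\le R_k-\gamma\Delta_k^2 .
\]
Since $\Vert x_{j,k}-y_k\Vert\le\sqrt N\Delta_k$, it also gives, for every $j$,
\[
\frac1N\sum_i\varphi_i(v_{i,k})\ge\varphi(y_k)-G\Delta_k\ge\varphi(x_{j,k})-2G\sqrt N\Delta_k .
\]
Average \eqref{step} over $i$, and use $4\alpha G\sqrt N\Delta_k-\gamma\Delta_k^2\le4\alpha^2G^2N/\gamma$. We obtain
\[
\varphi(x_{j,k})-\varphi(\theta^\dagger)\le\frac{R_k-R_{k+1}}{2\alpha}+\alpha G^2\Big(1+\frac{2N}\gamma\Big)+\alpha W_k-Z_k .
\]
Now average over $k$, and use $R_1\le D^2$ and the convexity of $\varphi$. By \eqref{clip}, $|\E[Z_k|\F_k]|\le D\nu p_k^q$. By concavity, $\frac1T\sum_kp_k^q\le(H/T)^q$. Hence \eqref{one} holds with
\[
X=\frac{D^2}{2\alpha T}+\alpha G^2\Big(1+\frac{2N}\gamma\Big)+\frac\alpha T\sum_{k=1}^TW_k+\Big|\frac1T\sum_{k=1}^T\big(Z_k-\E[Z_k|\F_k]\big)\Big| .
\]
We have $Z_k^2\le D^2W_k$, and martingale differences are orthogonal. By \eqref{clip}, the last term therefore has conditional mean at most $D(2\nu^\delta\tau^{2-\delta}/T)^{1/2}$. Finally, $2(\tau^{2-\delta}/T)^{1/2}\le1/(\alpha T)+\alpha\tau^{2-\delta}$ and $\tau\ge1$. Together with \eqref{clip}, this proves \eqref{EX}.
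\end{proof}

From \eqref{one} we get
\begin{equation}
f(u_j)-f^*\le N\big(Y+\lambda D^2/2\big), \label{gap}
\end{equation}
and, if $\lambda>0$, also $\Vert u_j\Vert^2\le\Vert\theta^\dagger\Vert^2+2Y/\lambda$. Suppose that along a sequence of runs
\begin{equation}
\lambda\to0\quad\text{and}\quad Y/\lambda\to0. \label{crit}
\end{equation}
Then every limit point of the results lies in $\Omega^*$ and has norm at most $\Vert\theta^\dagger\Vert$, so it equals $\theta^\dagger$. By compactness, the results converge to $\theta^\dagger$. It thus suffices to verify \eqref{crit}, with probability 1, for the runs selected in Step 3.

Write $X_m,H_m,Y_m$ for the quantities of the fast run of epoch $m$, and $Y_m'$ for the quantity $Y$ of the safe run. Let $\mathcal{G}_m$ and $\mathcal{G}_m'$ be the $\sigma$-algebras at the start of these two runs. Since $n_m\le m$, both $\lambda_m$ and $\lambda_m'$ tend to $0$. The truncations at $1$ in \eqref{fast} and \eqref{safe} are inactive after a deterministic epoch.

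With our step-size, the right side of \eqref{EX} equals $2K(\tau^{2-\delta}/T)^{1/2}$. In the safe run, $H\le N(2\nu)^\delta$. Therefore, with a constant $K'$,
\begin{equation}
\E[X_m]\le2K\,2^{-(1-\delta/2)\sqrt m}\,T_m^{-q},\qquad \E[Y'_m|\mathcal{G}'_m]\le K'T_m^{-q}. \label{two}
\end{equation}
Since $\delta<2$, both $\sum_mT_m^q\E[X_m]$ and $\sum_m\E[Y_m']/\lambda_m'$ are finite. Hence $X_m/\lambda_m\to0$ and $Y'_m/\lambda'_m\to0$ with probability 1. In view of \eqref{one} and \eqref{fast}, it remains to prove that
\begin{equation}
\frac{(1-a_m)H_m^q}{1+n_m}\to0\quad\text{with probability 1}. \label{rem}
\end{equation}

Let $E_k$ be the event that none of the first $k-1$ rounds of the fast run is clipped. It is determined before round $k$ of that run. If $a_m=0$, then all $E_k$ occur. Hence
\begin{align}
\E[(1-a_m)H_m|\mathcal{G}_m]&\le\sum_{k=1}^{T_m}\E\big[p_k1\{E_k\}\,\big|\,\mathcal{G}_m\big]\notag\\
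&=\sum_{k=1}^{T_m}\PP(\text{$k$ is the first clipped round}\,|\,\mathcal{G}_m)=\E[a_m|\mathcal{G}_m]. \label{key}
\end{align}
The counter $n_m$ is $\mathcal{G}_m$-measurable, and it takes each value at most once among the epochs with $a_m=1$. Thus
\[
\E\sum_m\frac{(1-a_m)H_m}{(1+n_m)^2}\le\E\sum_m\frac{a_m}{(1+n_m)^2}\le\sum_{l\ge1}\frac1{l^2}<\infty .
\]
So $(1-a_m)H_m/(1+n_m)^2\to0$ with probability 1. Raising this to the power $q$ and using $2q\le1$ gives \eqref{rem}. This completes the proof.

\subsection{Proof of Theorem \ref{th5}}\label{ap5}

Epoch $m$ ends after $2^{m+2}-2^{m_0+1}$ rounds. Hence, for large $t$, the estimate $z_{i,t}$ comes from an epoch $m$ with $2T_m\le t<8T_m$. By \eqref{gap},
\[
\frac{f(z_{i,t})-f^*}N\le X_m+D\nu T_m^{-q}\big((1-a_m)H_m\big)^q+\frac{\lambda_mD^2}2+a_m\Big(Y_m'+\frac{\lambda_m'D^2}2\Big).
\]
Put $\vartheta_m=\PP(a_m=1)$. By Jensen's inequality and \eqref{key}, $\E[((1-a_m)H_m)^q]\le\vartheta_m^q$. Since $a_m$ is $\mathcal{G}'_m$-measurable, \eqref{two} gives
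\begin{align}
T_m^q\,\frac{\E[f(z_{i,t})]-f^*}N\le{}&2K\,2^{-(1-\delta/2)\sqrt m}+D\nu\vartheta_m^q\notag\\
&+\frac{\kappa D^2}2\Big(1+\sum_{m_0\le l<m}\vartheta_l\Big)+\vartheta_m\Big(K'+\frac{m^2D^2}2\Big). \label{rate}
\end{align}
As $\vartheta_m\le1$, the right side is $O(m^2)$. This proves (a).

Under the hypothesis of (b), Markov's inequality and a union bound give
\[
\vartheta_m\le NT_m(2\nu_1/\tau_m)^{\delta_1}=N(2\nu_1)^{\delta_1}\,2^{-(\delta_1/\delta-1)m+\delta_1\sqrt m}.
\]
The right side is $o(m^{-2})$. Its sum over $m\ge m_0$ is a finite number $\Theta$ that does not depend on $\kappa$. Hence the right side of \eqref{rate} is at most $\kappa D^2(1+\Theta)/2+o(1)$. Since $t^q\le3T_m^q$, part (b) holds with $C=3ND^2(1+\Theta)/2$. All these bounds involve only the network and the constants in the hypotheses, which gives the stated uniformity.

\subsection{Proof of Proposition \ref{pr1}}\label{ap6}

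Let $Y_m$ be the quantity $Y$ in \eqref{one} for the run of epoch $m$, and let $T=2^m$. Lemma \ref{le2} and $q\delta=\delta-1$ give
\[
\E[Y_m]\le K\big(T^{-1/2}+T^{(1-\delta)/2}\big)+D\nu\big(N(2\nu)^\delta T^{-\delta/2}\big)^q=O\big(2^{-m(\delta-1)/2}\big).
\]
The result of epoch $m$ serves as the estimate only at times $t$ with $2^m\le t<2^{m+2}$.

In case (a), the rate follows from \eqref{gap}. Since $\sum_m\E[Y_m]<\infty$, we have $f(z_{i,t})\to f^*$ with probability 1. Compactness then gives $\operatorname{dist}(z_{i,t},\Omega^*)\to0$.

In case (b), $\lambda_m\to0$ and $1/\lambda_m=O(2^{am})$ for every $a>0$. Hence $\sum_m\E[Y_m]/\lambda_m<\infty$, so \eqref{crit} holds with probability 1 and $z_{i,t}\to\theta^\dagger$. Finally, \eqref{gap} gives $\E[f(z_{i,t})]-f^*=O(\lambda_m)$, and $\lambda_m\le r_t$ because $t<2^{m+2}$.

\end{document}
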